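# The Price of Arbitrary Dependence in the Tails of a Distribution Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence bands for the running average of conditional distribution functions can be made valid at all times and all points under arbitrary dependence. We ask what this protection costs when the data happen to be i.i.d., and show that in the tails it costs a full logarithm. At the sample maximum, a band that only has to cover i.i.d. streams can have width $\ln\ln t/t$. For bands valid under arbitrary dependence, the optimal width on i.i.d. data is $(1+o(1))\ln t/t$, and it is $(d+o(1))\ln t/t$ in $\mathbb R^d$. The lower bound applies to every valid band, for one fixed density and all large $t$. We construct a band that attains it. We also show that, on every data set, a band that uses only the order of the observations must pay half the binary search depth of the probe.

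## 1 INTRODUCTION

Let $X_1,X_2,\dots$ be a stream in which each observation may depend on its predecessors in any way. Following Mineiro and Howard (2023), we study inference on

$$\overline F_t(v)=\frac1t\sum_{s\le t}F_s(v),\qquad F_s(v)=\mathbb P(X_s\le v\mid X_1,\dots,X_{s-1}).$$

Hultberg, Zachariah and Ribeiro (2026), henceforth HZR, construct bands for $\overline F_t$ that hold at all times $t$ and all probes $v$. Their price of uniformity is the depth $N_t(v)$ of $v$ in the binary search tree of the data. For continuous i.i.d. data this depth has order $\ln t$, whereas bands designed for i.i.d. data alone pay $\ln\ln t$. HZR ask whether validity under arbitrary dependence forces this gap.

We show that it does in the tails, and we find its exact size. The table gives the leading term of the width at the sample maximum, on continuous i.i.d. data.

| Band | Covers | Width |
|---|---|---|
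| Cai, Hu and Ramdas (2026), optimal | i.i.d. streams | $\ln\ln t/t$ |
| HZR, Theorem 4.9 with $\lambda=1$ | all streams | $2.68\ln t/t$ |
| This paper, optimal | all streams | $\ln t/t$ |

Our contributions are the following.

- We prove that every valid band is at least $(1-o(1))\ln t/t$ wide in the tail of some fixed i.i.d. law. Half of this price is already due for $\mathrm{Unif}(0,\theta)$ data, for almost every $\theta$.
- We give a band that matches the lower bound. The price is additive and one-sided, and it dominates until about $\ln^2t/\ln\ln t$ observations lie beyond the probe.
- We prove that order-invariant bands have width at least $N_t(v)/(2t)$ on every data set, and that the factor $1/2$ is sharp. Hence the band of HZR shrinks whenever any invariant band does.
- We extend the tail result to multivariate CDFs and to arbitrary families of events.

## 2 PROBLEM FORMULATION

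A *band* is a sequence of $[0,1]$-valued Borel functions $L_t,U_t$ of $(X_1,\dots,X_t,v)$. Fix $\alpha\in(0,1)$. The band is *valid* if every stream satisfies

$$\boxed{\mathbb P\big(\forall t\ge1,\ \forall v:\ L_t(v)\le\overline F_t(v)\le U_t(v)\big)\ge1-\alpha.}$$

It is *invariant* if it depends only on the relative order of $X_1,\dots,X_t,v$. In $\mathbb R^d$, orders and maxima are taken coordinatewise.

Let $\widehat F_t$ be the empirical CDF. We measure the two radii of a band in numbers of observations,

$$\Delta^-_t(v)=t\big(\widehat F_t(v)-L_t(v)\big),\qquad \Delta^+_t(v)=t\big(U_t(v)-\widehat F_t(v)\big).$$

Both are nonnegative for a valid band (Lemma A.1), and the width is $(\Delta_t^-+\Delta_t^+)/t$. We work in the upper tail, where the position of a probe is described by

$$K_t(v)=\#\{s\le t: X_s\not\le v\}.$$

Throughout, $\ell_t=\ln\ln(t+e^e)$.

## 3 RELATED WORK

**Bands for i.i.d. data.** At a fixed time, the mass beyond the sample maximum has an upper confidence limit of about $\ln(1/\alpha)/t$ (Wilks, 1941). Howard and Ramdas (2022) give time-uniform bands with the iterated-logarithm rate, and Clerico et al. (2026) give variance-adaptive bands by betting. The sharpest tail results we know are those of Cai, Hu and Ramdas (2026). Their bands have width

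$$O\Big(\sqrt{\widehat F_t(1-\widehat F_t)\,\ell_t/t}+\ell_t/t\Big).$$

At zero count the width is $(1+o(1))\ell_t/t$, which they prove optimal. Our lower bound shows that no such guarantee survives arbitrary dependence.

**Bands under dependence.** Mineiro and Howard (2023) use a fixed dyadic grid and suggest that invariant bands should exist. HZR construct them. Both papers prove upper bounds on the width.

**Sequential lower bounds.** A stream that performs a binary search keeps $\widehat F_t$ away from $\overline F_t$ (Rakhlin et al., 2015; see also Ben-David et al., 2009). Such streams look nothing like i.i.d. samples, so they do not limit the width on i.i.d. data. Our construction hides a search inside a sample that is exactly i.i.d. given a random density.

**Borrowed tools.** Our use of a prior to obtain a bound for almost every parameter follows universal coding (Merhav and Feder, 1995). Our band uses chaining (Dudley, 1967), together with HZR's idea of bracketing a probe between earlier observations.

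## 4 RESULTS FOR CDF

In this section the observations are real.

### 4.1 A lower bound on i.i.d. data

**Theorem 4.1.** Let $k_t\ge0$ satisfy $\ln(k_t+1)=o(\ln t)$. For every valid band there is a density on $[0,1]$, whose support has right endpoint $\theta$, with the following property. If the stream is i.i.d. from this density, then with probability at least $1-\alpha$,

$$\liminf_{t\to\infty}\ \frac1{\ln t}\,\inf\big\{\Delta^-_t(v):\ v\le\theta,\ K_t(v)\le k_t\big\}\ \ge\ 1 .$$

**Proof idea.** An i.i.d. sample sets about $\ln t$ records. We give a second explanation of the same data. In it, each record is preceded by several time slots in which a larger record could have arrived but did not. The conditional probabilities of these missed chances add up to about one per record. The density is random, and is built so that all the missed values lie beyond $\theta$. They therefore contribute about $\ln t$ to $t(1-\overline F_t(\theta))$, although no observation exceeds $\theta$.

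This explanation makes larger records arrive earlier, which a band could detect. We remove the correlation by adding a secret uniform offset to each arrival time, as in a one-time pad. Given the density, the data are then exactly i.i.d. Given the offsets, they form a dependent stream that the band must also cover. Appendix B has the details.

**Remark 4.2 (Choice of law).** The density must depend on the band, because a band can treat one known endpoint as a fixed probe and pay $O(1/t)$ there. For an invariant band the conclusion holds under every continuous law, without the restriction $v\le\theta$, since the law of the order pattern is the same.

The logarithm also appears in the simplest model with an unknown endpoint. Let $M_t=\max_{s\le t}X_s$.

**Proposition 4.3.** For every valid band and Lebesgue-almost every $\theta>0$, an i.i.d. $\mathrm{Unif}(0,\theta)$ stream satisfies, with probability at least $1-\alpha$,

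$$\liminf_{t\to\infty}\Delta^-_t(M_t)/\ln t\ \ge\ 1/2 .$$

### 4.2 A matching band

**Theorem 4.4.** There is a valid invariant band with the following property. For every continuous i.i.d. stream, almost surely there is a finite $C$ such that, for all $t\ge2$ and all $v$,

$$\Delta^-_t(v)\le\ln t+C\sqrt{(K_t(v)+\ln t)\,\ell_t},\qquad \Delta^+_t(v)\le C\Big(\sqrt{K_t(v)\,\ell_t}+\ell_t^3\Big).$$

**Proof idea.** Until $v$ is first exceeded, any observation beyond $v$ would be a record. One confidence sequence for the records handles this period for all probes at once. The remaining time is cut into doubling epochs, and in each epoch we chain over the order statistics of the earlier data. Appendix D defines the band explicitly.

The two theorems combine as follows.

**Corollary 4.5.** Let $k_t=o(\ln^2t/\ell_t)$. On the probes with $K_t(v)\le k_t$, the best width that a valid band can guarantee for all continuous i.i.d. laws is $(1+o(1))\ln t/t$. In particular, no valid band has a width guarantee

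$$O\Big(\sqrt{\widehat F_t(1-\widehat F_t)\,\gamma_t/t}+\gamma_t/t\Big)$$

on these laws with $\gamma_t=o(\ln t)$.

Once $K_t(v)$ exceeds $\ln^2t/\ell_t$, the width in Theorem 4.4 is $O(\sqrt{K_t(v)\ell_t}/t)$, the same order as for i.i.d. bands.

### 4.3 Invariant bands on a given data set

We recall the counts of HZR. Before $X_s$ arrives, the *cell* of $v$ is the interval $[l,r)\ni v$ between consecutive earlier observations, with infinite endpoints allowed. Time $s$ is a *right split* if $l<X_s\le v$, and a *left split* if $v<X_s<r$. The numbers of such splits up to time $t$ are $N^{\mathsf R}_t(v)$ and $N^{\mathsf L}_t(v)$, and $N_t(v)$ is their sum.

**Theorem 4.6.** Let $\alpha<1/2$.

(i) Every valid invariant band satisfies, on every data set and for every $v\notin\{X_1,\dots,X_t\}$,

$$\Delta^-_t(v)\ge\tfrac12N^{\mathsf R}_t(v),\qquad\Delta^+_t(v)\ge\tfrac12N^{\mathsf L}_t(v).$$

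(ii) For every data sequence there is a valid invariant band that, on this sequence, satisfies for all $t$ and $v$

$$\Delta^-_t(v)+\Delta^+_t(v)\le\tfrac12N_t(v)+\sqrt{N_t(v)\ln\frac{4(t+1)^3}{\alpha}}+2\ln\frac2\alpha .$$

Corollary 4.7 of HZR gives an invariant band of width $O\big(\sqrt{(N_t(v)+\ell_t+\ln(1/\alpha))/t}\big)$. Part (i) therefore has the following consequence.

**Corollary 4.7.** Let $\alpha<1/2$, and let $v$ not be an observation. If a valid invariant band has width $w$ at $(t,v)$, then the band of HZR has width $O\big(\sqrt{w+(\ell_t+\ln(1/\alpha))/t}\big)$ there. Along a data sequence, some valid invariant band shrinks uniformly in $v$ if and only if $\max_vN_t(v)=o(t)$, and in that case the band of HZR does.

**Remark 4.8 (Trends).** Let the $X_s$ be independent and uniform on $(s,s+1)$. The data increase, so every valid invariant band has width at least $1/2$ just above $M_t$. The conditional densities are bounded, so the real-line band of Mineiro and Howard (2023) has width $\widetilde O(t^{-1/2})$ there. Their guarantee thus has no invariant version.

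## 5 OTHER DISTRIBUTION FUNCTIONS

### 5.1 Multivariate CDF

Each coordinate sets its own records, and their prices add.

**Theorem 5.1.** Let the observations lie in $\mathbb R^d$.

(i) Theorem 4.1 holds with $d$ in place of $1$ on the right-hand side. The density is a product density on $[0,1]^d$, and $\theta$ is the vector of right endpoints.

(ii) Theorem 4.4 holds with leading term $d\ln t$ in place of $\ln t$, for every i.i.d. stream with continuous marginals.

Thus the optimal width on the probes of Corollary 4.5 is $(d+o(1))\ln t/t$.

### 5.2 Arbitrary families of events

Let $(B_v)$ be a countable family of measurable sets, with target $\mu_t(v)=t^{-1}\sum_{s\le t}\mathbb P(X_s\in B_v\mid\mathcal F_{s-1})$. As in the general framework of HZR, validity here means coverage for every filtration to which the stream is adapted. Let $W_t$ be the supremum of $U_t(v)$ over the events that have not occurred by time $t$.

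The *eluder dimension* $\mathfrak e$ is the largest length of a sequence of pairs $(x_i,v_i)$ with $x_i\in B_{v_i}$ and $x_j\notin B_{v_i}$ for $j<i$ (Russo and Van Roy, 2013; Li et al., 2022).

**Theorem 5.2.** If $\mathfrak e<\infty$, some valid band has $W_t\le\big(\tfrac32\mathfrak e+2\ln\tfrac2\alpha\big)/t$ on every data set. If $\mathfrak e=\infty$, then for every valid band and every $\epsilon\in(0,1)$,

$$\liminf_{t\to\infty}\ \sup_{\text{i.i.d. laws}}\mathbb P\big(W_t\ge(1-\epsilon)\ln t/t\big)\ \ge\ 1-\alpha .$$

So no family has an optimal rate strictly between $1/t$ and $\ln t/t$.

## 6 DISCUSSION

On i.i.d. data, validity under arbitrary dependence costs one unseen observation per record. This is negligible in the bulk and is the leading term in the tail. For invariant bands, the search depth of HZR is a lower bound on every data set.

Several constants remain open. For the uniform family, we only locate the optimal constant between $1/2$ and $1$. In dimension $d\ge2$, our constant concerns probes where the CDF is close to one, and we have not determined the constant where it is close to zero. We have also not tuned the lower-order terms of our band for practical sample sizes.

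# APPENDIX

## A PROOF ROADMAP AND AUXILIARY RESULTS

Appendices B and D prove the two parts of Theorem 5.1, whose case $d=1$ gives Theorems 4.1 and 4.4. Appendices C, E and F prove Proposition 4.3, Theorem 4.6 and Theorem 5.2.

We use Rényi's (1962) theorem that the number of records among $t$ continuous i.i.d. variables is almost surely $\ln t+O(\sqrt{\ln t\,\ln\ln\ln t})$. The following three lemmas are standard.

**Lemma A.1 (Side information).** A valid band contains $\widehat F_t$ on every data set. Moreover, let $Z$ take values in a standard Borel space, and put

$$F^Z_s(v)=\mathbb P(X_s\le v\mid Z,X_1,\dots,X_{s-1}),\qquad D^Z_t(v)=\sum_{s\le t}\big(\mathbf 1\{X_s\le v\}-F^Z_s(v)\big).$$

With probability at least $1-\alpha$, $\Delta^-_t(v)\ge D^Z_t(v)$ for all $t$ and $v$.

*Proof.* A deterministic stream has $\overline F_t=\widehat F_t$, which gives the first claim. For the second, apply validity to the conditional law of the stream given $Z=z$, and integrate over $z$. ∎

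**Lemma A.2 (Counts).** Let $H_s\in\mathcal F_s$, $n_t=\sum_{s\le t}\mathbf 1_{H_s}$ and $a_t=\sum_{s\le t}\mathbb P(H_s\mid\mathcal F_{s-1})$. For $\lambda\in(0,1/2]$ and $z>0$, with probability at least $1-2e^{-z}$,

$$|a_t-n_t|\le\lambda n_t+z/\lambda\qquad\text{for all }t.$$

*Proof.* For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Taking $y=\pm\lambda\mathbf 1_{H_s}$ shows that both processes $\exp\{\pm\lambda(n_t-a_t)-\lambda^2n_t\}$ are supermartingales. Apply Ville's inequality. ∎

**Lemma A.3 (Tail counts).** Let $\xi_1,\xi_2,\dots$ be continuous i.i.d. real variables, $q(u)=\mathbb P(\xi_1>u)$, and $\nu_n(u)=\#\{s\le n:\xi_s>u\}$. Almost surely there is a finite $C$ such that, for all $n$ and $u$:

(a) $nq(u)\le C(\nu_n(u)+\ell_n)$;

(b) $\nu_n(u)\le C(nq(u)+\ell_n)$;

(c) if $\nu_n(u)\ge1$, then $nq(u)\ge1/(C\ln^2(2n))$.

*Proof.* By monotonicity it suffices to treat $n=2^i$. The variables $q(\xi_s)$ are uniform. For an integer $y\le n$, let $A_y$ count the $s\le n$ with $q(\xi_s)\le y/n$. Chernoff's bounds give $\mathbb P(A_y\notin(y/4,3y))\le2e^{-y/4}$. This is summable over $i$ and $y\ge8\ln(i+2)$. Borel–Cantelli and rounding $nq(u)$ give (a) and (b).

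For (c), the probability that $\min_{s\le n}q(\xi_s)\le n^{-1}(i+1)^{-2}$ is at most $(i+1)^{-2}$, which is summable. In each case the finitely many exceptions are absorbed into $C$. ∎

## B THE LOWER BOUND

**Proposition B.1.** There are a random product density $p_\omega$ on $[0,1]^d$ with right endpoints $\theta$, a stream that is i.i.d. from $p_\omega$ given $\omega$, and side information $Z$, such that almost surely

$$\liminf_{t\to\infty}\frac1{\ln t}\inf\big\{D^Z_t(v):v\le\theta,\ K_t(v)\le k_t\big\}\ge d.$$

By Lemma A.1, the conclusion of Theorem 5.1(i) then has probability at least $1-\alpha$ on average over $\omega$. It therefore has that probability for some fixed $\omega$, which proves the theorem.

*Proof.* **Step 1: the density.** Perform the following construction independently in each coordinate $c$, omitting $c$ from the notation.

Draw independent digits $\omega_j$, uniform on $\{1,\dots,j!\}$, and put $Q_0=(0,1)$. Given $Q_{j-1}$, let $T_j$ be its open left half. Cut its right half into $j!$ equal open intervals, numbered **from right to left**, and let $Q_j$ be the one numbered $\omega_j$. Let $\theta$ be the common point of the closures of the $Q_j$. Then:

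- $T_1<T_2<\dots<\theta$;
- $T_{j'}\subset Q_j$ whenever $j'>j$;
- $T_j$ depends only on $\omega_1,\dots,\omega_{j-1}$, and any point of $T_j$ determines these digits.

The marginal density spreads mass $1/(j(j+1))$ uniformly over $T_j$.

To sample from it, take independent uniforms $V_{s,c},Y_{s,c}$, independent of $\omega$. Define the *level* $J_{s,c}=\lfloor1/V_{s,c}\rfloor$. Let $X_{s,c}$ be the point at relative position $Y_{s,c}$ in $T_{c,J_{s,c}}$. Call $(J_{s,c},Y_{s,c})_{c\le d}$ the *latent vector* of time $s$.

**Step 2: blocks.** Block $n$ consists of the $n$ times after $b_n=n(n-1)/2$. For $n\ge2$ put

$$r_n=\lfloor\sqrt n\rfloor,\qquad m_{n,c}=\max_{s\le b_n}J_{s,c}.$$

A pair $(s,c)$ with $s$ in block $n$ is a *jump* if $J_{s,c}>m_{n,c}$. The block is *quiet* if it has no jump. It is *single* if it has exactly one jump and $\min_cm_{n,c}\ge r_n$.

Almost surely, all but finitely many blocks are quiet or single. Indeed, $\mathbb P(m_{n,c}<r_n)=(1-1/r_n)^{b_n}$ is summable. A jump requires $V_{s,c}<\min_{u\le b_n}V_{u,c}$, so two given pairs are both jumps with probability at most $2/b_n^2$. Block $n$ therefore has two jumps with probability $O(n^{-2})$.

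We next count the jumps. In a quiet or single block, they are exactly the strict records of the levels. Every such record is a lower record of $V_{\cdot,c}$. The converse can fail at time $s$ only if $J_{s,c}=\max_{u<s}J_{u,c}$. This has probability at most

$$\mathbb E\big[(\max_{u<s}J_{u,c})^{-2}\big]\le4\,\mathbb E\big[\min_{u<s}V_{u,c}^2\big]=O(s^{-2}).$$

By Borel–Cantelli and Rényi's theorem, almost surely

$$\#\{\text{jumps up to time }t\}=(d+o(1))\ln t.\tag{1}$$

**Step 3: the side information.** Consider a single block $n$ with jump $(s,c)$. Let $\Pi_n=s-b_n$ be its position, let $j=m_{n,c}$, and put

$$\rho_n=\lceil r_n\,\omega_{c,j}/j!\rceil\in\{1,\dots,r_n\}.$$

Since $r_n$ divides $j!$, this sorts the values of the digit into $r_n$ groups of equal size. Different single blocks use different digits, because a jump increases $m_{n,c}$.

Let $Z^0$ record which blocks are single, together with the following data. For a block that is not single, it records the latent vectors in order. For a single block, it records the latent vector of the jump and, in order, the other $n-1$ latent vectors. It does not record $\Pi_n$.

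Given the earlier blocks, the latent vectors of a block are i.i.d. Permuting them changes neither whether the block is single nor any later $m_{n,c}$. Hence, given $(Z^0,\omega)$, the positions $\Pi_n$ are independent and uniform. So are the *keys*

$$\kappa_n=(\Pi_n-\rho_n)\bmod n\ \in\{0,\dots,n-1\}.$$

It follows that $Z=(Z^0,(\kappa_n))$ **is independent of** $\omega$. Given $Z$, the $\rho_n$ are thus independent and uniform, and the stream is a function of $\omega$.

Call a single block *good* if $\kappa_n\le n-r_n$. In a good block, $\Pi_n=\kappa_n+\rho_n$. Block $n$ is single but not good with probability at most

$$\frac{dn}{b_n+1}\cdot\frac{r_n}{n}=O(n^{-3/2}).$$

So almost surely all but finitely many blocks are quiet or good.

**Step 4: the conditional probabilities.** Condition on $Z$, and write $\xi_s(v)=\mathbf 1\{X_s\le v\}-F^Z_s(v)$.

The observations before block $n$ carry exactly the same information as the digits $\omega_{c,j}$ with $j<m_{n,c}$. In one direction, these digits determine the intervals used so far and the positions of all earlier jumps. In the other, the largest earlier observation in coordinate $c$ lies in $T_{c,m_{n,c}}$, and so reveals these digits.

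Consequently, the values of all non-jump observations of block $n$ are known at its start. In a quiet block, $\xi_s(v)=0$ for all $v$.

Now take a good block with jump coordinate $c$, and let $j=m_{n,c}$. The digit $\omega_{c,j}$ is independent of the earlier blocks. The jump is recognized when it arrives, since it falls to the right of $T_{c,j}$. At positions up to $\kappa_n$ and after $\Pi_n$, the observation is known in advance, so $\xi_s(v)=0$. At the jump itself, $\xi_s(v)\ge-\mathbf 1\{X_s\not\le v\}$.

It remains to consider a position $\kappa_n+i$ with $1\le i<\rho_n$. Here the history within the block reveals only that $\rho_n\ge i$. The jump arrives now with conditional probability

$$h_i=\frac1{r_n-i+1},$$

and otherwise the next known observation arrives. Had the jump arrived, its coordinate $c$ would have fallen in an open interval from group $i$. The true digit belongs to the later group $\rho_n$, so that interval lies strictly to the right of $\theta_c$. Therefore, for every $v\le\theta$,

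$$F_s^Z(v)=(1-h_i)\mathbf 1\{X_s\le v\},\qquad \xi_s(v)=h_i\,\mathbf 1\{X_s\le v\}\ge0.\tag{2}$$

In particular, a good block whose observations are all at most $v$ contributes at least $G_n=\sum_{i<\rho_n}h_i$ to $D^Z_t(v)$.

**Step 5: summation.** Given $Z$, the $G_n$ are independent. Writing $r=r_n$,

$$\mathbb E[G_n\mid Z]=\sum_{i=1}^r\frac{r-i}{r(r-i+1)}=1-\frac1r\sum_{m=1}^r\frac1m\longrightarrow1 .$$

Also $G_n\le\ln\frac r{r-\rho_n+1}$, so $\mathbb E[G_n^2\mid Z]\le\int_0^1\ln^2u\,du=2$. By Kolmogorov's strong law and (1), the sum of $G_n$ over the good blocks completed by time $t$ is $(d+o(1))\ln t$.

Fix $\epsilon\in(0,1/2)$. Suppose that $X_{s,c}>v_c$ for some $s\le t^{1-\epsilon}$ and some $c$. Parts (c) and (a) of Lemma A.3, applied given $\omega$, yield

$$K_t(v)+\ell_t\ge t^{\epsilon}/(C\ln^2(2t))$$

for an almost surely finite $C$. So for all large $t$, the condition $K_t(v)\le k_t$ forces $X_s\le v$ for every $s\le t^{1-\epsilon}$.

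For such a probe $v\le\theta$, the good blocks completed by time $t^{1-\epsilon}$ contribute at least $((1-\epsilon)d-o(1))\ln t$. By (2), negative terms arise only in the finitely many exceptional blocks and at jumps after time $t^{1-\epsilon}$. Each is at least $-1$, and by (1) there are at most $(\epsilon d+o(1))\ln t$ of them. Hence, uniformly over these probes,

$$D^Z_t(v)\ge\big((1-2\epsilon)d-o(1)\big)\ln t.$$

Let $\epsilon\downarrow0$ along a sequence. ∎

## C UNIFORM DATA

*Proof of Proposition 4.3.* Fix $0<a<b$. Draw $\theta$ with density proportional to $\theta^{-2}$ on $(a,b)$, and then draw an i.i.d. $\mathrm{Unif}(0,\theta)$ stream. We apply validity to this mixture, without side information.

For all large $s$ we have $M_{s-1}>a$, and the posterior density is then proportional to $u^{-s-1}$ on $(M_{s-1},b)$. Evaluating the predictive CDF at the realized $\theta$ gives

$$1-F_s(\theta)=\frac{\int_\theta^b(1-\theta/u)u^{-s-1}du}{\int_{M_{s-1}}^bu^{-s-1}du}\ \ge\ \frac{A_s}{s+1}-\Big(\frac\theta b\Big)^s,\qquad A_s=\Big(\frac{M_{s-1}}\theta\Big)^s .$$

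Given $\theta$, we have $A_s\in[0,1]$ and $\mathbb EA_s=(s-1)/(2s-1)\to1/2$.

For $2\le u<s$, the maximum of $X_u,\dots,X_{s-1}$ is independent of $A_u$. It equals $M_{s-1}$ except with probability at most $u/s$. Hence $|\mathrm{Cov}(A_u,A_s)|\le u/s$, and $\sum_{2\le s\le t}A_s/(s+1)$ has variance $O(\ln t)$. Chebyshev's inequality along $t=\lceil e^{n^2}\rceil$, Borel–Cantelli and monotonicity show that this sum is almost surely $(\frac12+o(1))\ln t$.

On the coverage event,

$$\Delta^-_t(M_t)\ge\sum_{s\le t}(1-F_s(M_t))\ge\sum_{s\le t}(1-F_s(\theta))\ge\big(\tfrac12-o(1)\big)\ln t.$$

Let $\phi(\theta)$ be the probability of the claimed conclusion under $\mathrm{Unif}(0,\theta)$. We have shown that the $\theta^{-2}$-weighted average of $\phi$ over every interval $(a,b)$ is at least $1-\alpha$. Lebesgue's differentiation theorem gives $\phi\ge1-\alpha$ almost everywhere. ∎

## D THE MATCHING BAND

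### D.1 Construction

**Records.** Let $R_t$ count the times $s\le t$ with $X_s\not\le\max_{u<s}X_u$, including $s=1$. Put

$$\overline R_t=R_t+\min_{h\ge1}\Big\{2^{-h}R_t+2^h\Big(\ln\frac4\alpha+2\ln(h+1)\Big)\Big\}.$$

**Shells.** Epoch $i\ge0$ consists of the times in $(2^i,2^{i+1}]$. Let $g_{i,c}(j)$ be the $j$-th largest of $X_{1,c},\dots,X_{2^i,c}$. Set $g_{i,c}(0)=+\infty$, and $g_{i,c}(j)=-\infty$ for $j>2^i$. For $\mathbf m\in\mathbb N_0^d$ define

$$O_i(\mathbf m)=\{x:x_c\le g_{i,c}(m_c)\text{ for all }c\}.$$

The *shells* of epoch $i$ are

$$S_{i,h,\mathbf m}=O_i\big(2^{h+1}\lfloor\mathbf m/2\rfloor\big)\setminus O_i(2^h\mathbf m)\quad(h\ge0),\qquad S_{i,-1,\mathbf m}=O_i(\mathbf m)\setminus O_i(\mathbf m+\mathbf 1).$$

For $S=S_{i,h,\mathbf m}$, let $n_t(S)$ count the observations of epoch $i$, up to time $t$, that fall in $S$. Put

$$z=\ln\frac4\alpha+2\ln\Big[(i+2)(h+3)\prod_c(m_c+2)\Big],\qquad\lambda=\tfrac12\min\big\{1,\sqrt{z/2^h}\big\},$$

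$$\beta_t(S)=\lambda n_t(S)+z/\lambda.$$

**The band.** Fix $t$ and $v$. Let $i_0$ be the largest $i$ with $2^i\le t$ and $K_{2^i}(v)=0$, and let $i_0=0$ if there is none. For each epoch $i$, let $\mathbf j_i$ have coordinates $\#\{s\le2^i:X_{s,c}>v_c\}$, and let $j_i^*$ be the largest of them. Define

$$E_t(v)=1+\sum_{i\ge i_0:\,2^i<t}\Big[(n_t+\beta_t)(S_{i,-1,\mathbf j_i})+\sum_{h\ge0:\,2^h\le j^*_i}\beta_t\big(S_{i,h,\lfloor\mathbf j_i/2^h\rfloor}\big)\Big].$$

The band has radii $\Delta^-_t=\overline R_t+E_t$ and $\Delta^+_t=E_t$, and is clipped to $[0,1]$. It uses only comparisons, so it is invariant.

### D.2 Coverage

Each shell is known before its epoch begins. Apply Lemma A.2 to every shell. Apply it also to the record events, with $\lambda=2^{-h}$ for each $h\ge1$. Since $\sum_{n\ge2}n^{-2}<1$, each of these two families fails with probability at most $\alpha/2$. Work on the event that neither fails.

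The quantity to bound is

$$t\big(\widehat F_t(v)-\overline F_t(v)\big)=\sum_{s\le t}\Big(\mathbb P(X_s\not\le v\mid\mathcal F_{s-1})-\mathbf 1\{X_s\not\le v\}\Big).$$

Consider first the times $s\le2^{i_0}$. If $K_{2^{i_0}}(v)=0$, then at each such time any value $x\not\le v$ would have been a record. These times thus contribute an amount in $[0,\overline R_t]$. Otherwise there is only one such time, and it contributes an amount in $[-1,1]$.

In epoch $i$ we have $O_i(\mathbf j_i+\mathbf 1)\subseteq\{x\le v\}\subseteq O_i(\mathbf j_i)$. By telescoping, the complement of $O_i(\mathbf j_i)$ is the disjoint union of the shells $S_{i,h,\lfloor\mathbf j_i/2^h\rfloor}$ with $1\le2^h\le j^*_i$. Each of them contributes at most its $\beta_t$ in absolute value.

The rest of $\{x\not\le v\}$ is a subset of $S_{i,-1,\mathbf j_i}$. Its count and its sum of conditional probabilities both lie between $0$ and $(n_t+\beta_t)(S_{i,-1,\mathbf j_i})$. Summing over the epochs proves coverage.

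### D.3 Width

Let the stream be i.i.d. with continuous marginals. Below, $C$ denotes almost surely finite constants that do not depend on $t$ or $v$.

**Shell counts.** Put $n=2^i$ and $b=2^{\max\{h,0\}}$. A shell is contained in a union of $d$ slabs. Each slab spans at most $b$ consecutive gaps between the order statistics of one coordinate, at deterministic ranks.

The probability $p$ of a slab is thus a sum of at most $b$ uniform spacings. If $2(b+z)<n$, then

$$\mathbb P\big(np>2(b+z)\big)\le\mathbb P\big(\mathrm{Bin}(n,2(b+z)/n)<b\big)\le2^be^{-(b+z)}\le e^{-z},$$

and otherwise the left side is zero. Given $np\le2(b+z)$, the slab receives at least $5(b+z)$ observations during the epoch with probability at most $2^{-5(b+z)}e^{2(b+z)}\le e^{-z}$.

These bounds are summable over all shells. By Borel–Cantelli, every shell satisfies

$$n_t(S)\le C(2^h+z),\qquad\beta_t(S)\le C\big(\sqrt{2^hz}+z\big).$$

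**One epoch.** Write $k=K_t(v)$, $\ell=\ell_t$ and $\Lambda=\ell+\ln(k+1)$. We have $j_i^*\le k$, so an epoch uses at most $C\Lambda$ shells, each with $z\le C\Lambda$. The shell with index $h\ge0$ also satisfies $z\le C(\ell+\ln(j_i^*/2^h))$. Summing over $h$, epoch $i$ contributes at most

$$C\big(\sqrt{j_i^*\,\ell}+\Lambda^2\big).$$

**All epochs.** Let $q=\max_c\mathbb P(X_{1,c}>v_c)$. Lemma A.3(a) gives $tq\le C(k+\ell)$. Part (b) then gives $j_i^*\le C(2^ik/t+\ell)$.

If $E_t(v)$ involves more than one epoch, then $K_{2^{i_0+1}}(v)\ge1$. By part (c), $t/2^{i_0}\le C(k+\ell)\ln^2(2t)$. So there are at most $C\Lambda$ epochs, and

$$E_t(v)\le C\big(\sqrt{k\ell}+\Lambda^3\big)\le C\big(\sqrt{k\ell}+\ell^3\big).$$

Finally, $R_t$ is at most the total number of records of the $d$ coordinates. Apply Rényi's theorem, and choose $h\ge1$ with $2^h$ of order $\sqrt{\ln t/\ell}$. This gives $\overline R_t\le d\ln t+C\sqrt{\ell\ln t}$. Since $\ell^3\le C\sqrt{\ell\ln t}$, Theorem 5.1(ii) follows. ∎

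## E INVARIANT BANDS

*Proof of Theorem 4.6(i).* Fix data $x_1,\dots,x_t$ and a probe $v$ different from all of them. Let $\mathcal R$ be the set of right splits. Take $\eta\in(0,1/2)$ and independent uniforms $Y_s$, and put

$$y_s=\sum_{u\in\mathcal R,\,u\le s}\eta^uY_u,\qquad v'=y_t+\eta^{t+1}.$$

Define a stream as follows. At a right split, $X_s=y_s$. At a left split, $X_s=y_s+\eta^s$. At any other time $s\le t$, let $X_s$ be a function of the past that has the same order relations with the earlier observations as $x_s$. Continue arbitrarily after time $t$.

Because $\sum_{u>s}\eta^u<\eta^s$, the right splits increase, the left splits decrease, and $v'$ lies strictly between the two groups. Every other observation falls outside the interior of the current cell. So $(X_1,\dots,X_t,v')$ almost surely has the order pattern of $(x_1,\dots,x_t,v)$. By invariance, the lower radius at $v'$ equals the constant $\Delta^-_t(v)$.

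For $s\notin\mathcal R$, the observation is a function of the past, so $F_s(v')=\mathbf 1\{X_s\le v'\}$. For $s\in\mathcal R$, it is conditionally uniform on $(y_{s-1},y_{s-1}+\eta^s)$, so $F_s(v')\le Y_s+2\eta$. Therefore

$$t\big(\widehat F_t(v')-\overline F_t(v')\big)\ge\sum_{s\in\mathcal R}(1-Y_s)-2\eta t.$$

By symmetry, the sum is at least $|\mathcal R|/2$ with probability at least $1/2>\alpha$. This event meets the coverage event, so $\Delta^-_t(v)\ge|\mathcal R|/2-2\eta t$. Let $\eta\downarrow0$.

None of $F_1,\dots,F_t$ has an atom at $v'$. The mirror image of the construction therefore gives the bound on $\Delta^+_t(v)$. ∎

*Proof of Theorem 4.6(ii).* Fix a sequence $x$. Let $\tau$ be the first time at which the order pattern of the stream differs from that of $x$. For $t\ge\tau$, report $[0,1]$. For $t<\tau$, put $z_t=\ln(4(t+1)^3/\alpha)$ and use

$$\Delta^-_t=\tfrac12N^{\mathsf R}_t+\sqrt{N_t^{\mathsf R}z_t/2}+\ln\tfrac2\alpha,\qquad\Delta^+_t=\tfrac12N^{\mathsf L}_t+\sqrt{N_t^{\mathsf L}z_t/2}+\ln\tfrac2\alpha,$$

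clipped to $[0,1]$. This band is invariant and has the stated width on $x$. We check coverage by bounding the terms $\xi_s(v)=\mathbf 1\{X_s\le v\}-F_s(v)$.

Let $p_s=\mathbb P(\tau=s\mid\mathcal F_{s-1})$. The process $\mathbf 1\{\tau>t\}\exp\sum_{s\le t}p_s$ is a supermartingale. So with probability at least $1-\alpha/2$, we have $\sum_{s\le t}p_s\le\ln(2/\alpha)$ for all $t<\tau$. If $s<\tau$ is not a split, all values of $X_s$ that continue the pattern lie on the same side of $v$. Hence $|\xi_s(v)|\le p_s$.

At a right split, $0\le\xi_s(v)\le1-F_s(X_s)$. At a left split, $0\le-\xi_s(v)\le F_s(X_s-)$. Both upper bounds lie in $[0,1]$ and have conditional mean at most $1/2$.

At time $t$ the pattern of $x$ has at most $t+1$ cells, each with deterministic sets of split times. By the Azuma–Hoeffding inequality, the sum of the upper bounds over such a set of size $N$ exceeds $N/2+\sqrt{Nz_t/2}$ with probability at most $e^{-z_t}$. The total error is at most $\sum_t2(t+1)e^{-z_t}\le\alpha/2$. ∎

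## F FAMILIES OF EVENTS

*Proof of Theorem 5.2.* Suppose that $\mathfrak e<\infty$. Let $H_s$ be the event that $X_s$ lies in some $B_v$ that contains no earlier observation. The times at which $H_s$ occurs give an eluder sequence, so there are at most $\mathfrak e$ of them.

If $B_v$ has not occurred by time $t$, then $t\mu_t(v)\le\sum_{s\le t}\mathbb P(H_s\mid\mathcal F_{s-1})$. Lemma A.2 with $\lambda=1/2$ and $z=\ln(2/\alpha)$ gives the stated upper limit. For all other events, report $[0,1]$.

Now suppose that $\mathfrak e=\infty$. As in Li et al. (2022), colour each pair $i<j$ of a long eluder sequence according to whether $x_j\in B_{v_i}$. By Ramsey's theorem, one of the following patterns occurs with arbitrarily large length.

*Singletons: $x_j\in B_{v_i}$ if and only if $j=i$.* Sample uniformly from $m=\lfloor t/((1-\epsilon)\ln t)\rfloor$ of these points. By the coupon collector's theorem, some point is missed with probability tending to one. Its event has $\mu_t=1/m\ge(1-\epsilon)\ln t/t$, and the claim follows from coverage.

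*Thresholds: $x_j\in B_{v_i}$ if and only if $j\ge i$.* Take the stream of Proposition B.1 with $d=1$, and the filtration generated by $Z$ and that stream. For a pattern of length $m+1$, give the band the observations $x_{\lceil mX_s\rceil}$. These are i.i.d. given $\omega$.

The event with index $i=\lceil m\theta\rceil+1$ never occurs, and

$$t\mu_t(v_i)=\sum_{s\le t}\Big(1-F^Z_s\big(\lceil m\theta\rceil/m\big)\Big).$$

By right-continuity, this tends to $D^Z_t(\theta)$ as $m\to\infty$. Choose $m$, depending on $t$, so that the difference is at most $1$ with probability at least $1-1/t$. Proposition B.1 and coverage then give $W_t\ge(1-\epsilon)\ln t/t$ with probability at least $1-\alpha-o(1)$, on average over $\omega$. For each $t$, some fixed $\omega$ achieves at least this average. ∎
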